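# The Time-Indexed Linear Programming Bound for the Reentrant Jobshop Is EXPTIME-Complete with Two Jobs and Two Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lower bound on the minimum makespan of a jobshop that is given by the linear relaxation of the time-indexed formulation. Processing times are written in binary, and jobs may revisit machines. We prove that deciding whether the bound is at most a given number is EXPTIME-complete for two jobs on two machines. An optimal schedule for two jobs can be found in polynomial time. The relaxation is therefore harder than the problem it relaxes, and this conclusion needs no unproved complexity assumption. Completeness also holds at every fixed job multiplicity for two job classes on four machines. It holds without revisits if the numbers of jobs and machines are unrestricted.

On the positive side, we give a fully polynomial approximation scheme for the bound, for arbitrary multiplicities and arbitrary initial and final inventories. Its polynomial dependence on $1/\varepsilon$ cannot be made subpolynomial.

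Keywords: Jobshop, Time-indexed formulation, Linear programming, Complexity, Approximations

## 1. Introduction

**1.1. Background.** The minimum makespan jobshop problem is NP-hard for three jobs on three machines (Sotskov and Shakhlevich (1995)). For two jobs it reduces to a shortest path problem in the plane and is solvable in polynomial time; see Akers (1956), Brucker (1988) and Sotskov (1991).

Time-indexed formulations have a variable for each operation and each possible starting period. They go back to Bowman (1959) and Pritsker et al. (1969). Their linear programming (LP) relaxations are a standard source of strong lower bounds; see Christofides et al. (1987), Dyer and Wolsey (1990) and, for the jobshop, Martin and Shmoys (1996). However, their size grows with the planning horizon and is exponential in the number of digits of the data. Column generation (van den Akker et al. (2000)) and Lagrangian relaxation (Möhring et al. (2003)) help in practice. Coarser time grids give approximations for related models (Hall et al. (1997), Fleischer and Skutella (2007)).

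Masin and Raviv (2014) applied this relaxation to the high multiplicity jobshop. It gave them better bounds and schedules than the fluid approach of Bertsimas and Sethuraman (2002), but solving it took almost all of their running time. They had a pseudo-polynomial procedure and reported that they could not improve on its complexity. They rounded the processing times of large instances. As possible remedies they suggested column generation and formulations that are less sensitive to the number of digits.

Exponential size alone does not make a linear program hard, and we know of no earlier hardness result for this bound. The closest results concern flows over time, which are also described by time-expanded programs. The minimum cost and multicommodity versions are NP-hard (Klinz and Woeginger (2004), Hall et al. (2007)). Kamiyama (2026) shows that the bounded cost version is PP-hard in a fixed graph. Periodic descriptions are also known to raise the complexity of many problems (Orlin (1985), Marathe et al. (1998)). In that setting the repeated constraints can be chosen freely, whereas in a jobshop one chooses only routes and processing times.

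**1.2. Problem definition and main results.** We use the model of Masin and Raviv (2014). Each job class has a route, which may visit a machine several times. Jobs may wait between operations, and there are no release dates, individual deadlines or costs. All numbers are written in binary. Let $C^{LP}$ be the smallest integer horizon for which the time-indexed relaxation is feasible. The *LP bound problem* is to decide, given a shop and an integer $T$, whether $C^{LP}\le T$. Our results are as follows.

1. The LP bound problem is EXPTIME-complete for two jobs on two machines, even if one job has only two operations (Theorem 5.2). For no $c<1/3$ can a multitape Turing machine solve it in time $T^c$ times a polynomial in the input length. On the instances that we construct, the integer optimum is given by a formula.
2. The problem remains EXPTIME-complete at every fixed multiplicity, for two job classes on four machines. With arbitrarily many jobs and machines, it remains so when no job revisits a machine. For two jobs that do not revisit machines, it is in NP (Section 6).
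3. For arbitrary multiplicities and inventories, a lower bound within a factor $1+\varepsilon$ of $C^{LP}$ can be computed from linear programs with $O(m^2/\varepsilon^2)$ variables and constraints, where $m$ is the number of operation types. The dependence of the running time on $\varepsilon$ cannot be reduced to $(1/\varepsilon)^{o(1)}$ (Theorem 7.2).

The hardness proof stores an exponentially long computation in the distribution of a starting time. Two obstacles are specific to the jobshop. First, a job may wait, which changes the stored distribution. We prevent this by placing the job between two fully loaded stretches of time. Second, the construction needs many jobs. We reduce their number by *folding*, in which a job is forced to split into an early half and a late half that act as two different jobs.

Section 2 states the relaxation. Section 3 encodes a computation by translation invariant inequalities. Section 4 turns these into capacity constraints and introduces folding, and Section 5 proves the main theorem. Section 6 treats other multiplicities and routes. The approximation scheme is given in Section 7, and Section 8 concludes.

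## 2. LP Formulation and Delays

We use the following notation.

Indices

- $(r,o)$: the $o^{th}$ operation of job class $r$
- $i$: machine
- $t$: time period, numbered from $0$

Constants

- $p_{r,o}$: processing time of $(r,o)$, a positive integer
- $\sigma_i$: the set of operations of machine $i$
- $s_{r,o},\ e_{r,o}$: initial and final levels of the buffer of $(r,o)$, nonnegative integers
- $n_{r,o}=\sum_{q\le o}(s_{r,q}-e_{r,q})$: number of instances of $(r,o)$. These numbers are assumed nonnegative and not all zero.

Decision variables

- $x_{r,o,t}\ge0$: amount of $(r,o)$ started in period $t$, for $t=0,\dots,T-p_{r,o}$

For real $t$, write $X_{r,o}(t)=\sum_{\tau\le t}x_{r,o,\tau}$. The relaxation with horizon $T$ is the following system.

**LP($T$)**

$$X_{r,o}(T)=n_{r,o}\qquad\forall (r,o)\tag{1}$$

$$X_{r,o}(t)\le s_{r,o}+X_{r,o-1}(t-p_{r,o-1})\qquad\forall r,\ o>1,\ t\tag{2}$$

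$$\sum_{(r,o)\in\sigma_i}\big(X_{r,o}(t)-X_{r,o}(t-p_{r,o})\big)\le1\qquad\forall i,\ t\tag{3}$$

Its integer solutions are the schedules of makespan at most $T$. Constraint (2) says that buffer levels are nonnegative. Thus $C^{LP}$, the least $T$ for which LP($T$) is feasible, is the value of the program MILP2 of Masin and Raviv (2014). Processing the operations one at a time shows that $C^{LP}\le\sum n_{r,o}p_{r,o}$.

**Proposition 2.1.** *The LP bound problem is in EXPTIME.*

*Proof.* The size of LP($T$) is polynomial in $T$ and the input length, and linear programming is solvable in polynomial time. ■

A shop has *multiplicity* $N$ if $s_{r,1}=N$ for all $r$ and all other initial and final levels are zero. At multiplicity one, each class is a single job and $x_{r,o,\cdot}$ is the probability distribution of a starting time. Define the *delay* of an operation as its starting time minus the total processing time of its predecessors. Write $d\preceq d'$ if $\Pr(d\le t)\ge\Pr(d'\le t)$ for all $t$.

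In these terms, (1) and (2) say that the delays of a job of total length $\ell$ lie in $\{0,\dots,T-\ell\}$ and are nondecreasing along the route in the order $\preceq$. The *load* of an operation in a period is the probability that it covers that period. Constraint (3) bounds the total load of each machine by one. Only the distribution of each delay is specified, not a joint distribution.

We use two elementary facts.

**(F1)** If $d\preceq d'$ and $\mathbb E d=\mathbb E d'$, then $d$ and $d'$ have the same distribution. Indeed, $\mathbb E d'-\mathbb E d=\sum_t\big(\Pr(d\le t)-\Pr(d'\le t)\big)$.

**(F2)** If the delays of a job are nondecreasing, its operations have total load at most one in every period. Indeed, taking the same random quantile of every delay gives a schedule in which these operations do not overlap.

## 3. Shift Systems

A *shift system* consists of a positive integer $W$ and four sets $\Delta_0,\dots,\Delta_3\subseteq\{-W,\dots,W\}$. It is *solvable* if some probability distribution $\mu$ on $\{0,\dots,W\}$, extended by zero, satisfies

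$$\mu(v)\le\sum_{b\in\Delta_k}\mu(v+b)\qquad\forall v=0,\dots,W,\quad k=0,\dots,3.\tag{4}$$

Call $S\subseteq\{0,\dots,W\}$ *closed* if for every $v\in S$ and every $k$ there is $b\in\Delta_k$ with $v+b\in S$. The support of a solution is closed, and the uniform distribution on a nonempty closed set is a solution. So the system is solvable exactly when a nonempty closed set exists.

The ideas of this section are standard. We verify a computation table backwards, as in Chandra et al. (1981), and keep the position in a binary counter. Closely related counter games were shown to be EXPTIME-complete by Jurdziński et al. (2008) and, without control states, by Arul and Reichert (2013). We prove the version that we need.

**Proposition 3.1.** *Fix a deterministic one-tape Turing machine that, on the unary input $\nu\ge1$, uses time $O(\nu^{\alpha})$ and space $O(\nu^{\alpha'})$, where $\alpha,\alpha'$ are positive integers. From $\nu$ written in binary, one can compute in polynomial time a shift system that is solvable if and only if the machine accepts $\nu$. Its sets have bounded cardinality, and $W=O(\nu^{\alpha+\alpha'})$.*

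*Proof.* *The table.* Write the successive configurations as the rows of a table of width $w=O(\nu^{\alpha'})$, with $w\ge\nu+3$. The state is recorded in the cell under the head. We may assume that the head starts in the second column and never visits the first or the last column. We may also assume that on acceptance, and only then, it returns to the second column and this cell permanently holds a symbol $\mathrm{acc}$.

Concatenate sufficiently many rows, stopping at the second cell of the last one. This gives a word $u_0\dots u_{M-1}$ over a fixed alphabet, with $w+1<M=O(\nu^{\alpha+\alpha'})$. The machine accepts if and only if $u_{M-1}=\mathrm{acc}$. The prefix $u_0\dots u_w$ consists of at most four runs of equal symbols, and a fixed function $\phi$ satisfies

$$u_c=\phi(u_{c-w-1},u_{c-w},u_{c-w+1})\qquad\forall c>w.$$

*A system with labels.* Take one label for each symbol, one for each triple of symbols, one for each run of the prefix, and two more labels $\bot$ and $\top$. For each label $q$ and $k=1,2,3$, define a set $E_k(q)$ of moves $(q',\delta)$ as follows.

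- A symbol $\gamma$ has the move $(\theta,0)$ for each triple $\theta$ with $\phi(\theta)=\gamma$. It also has the move $(\rho,-l)$ for each run $\rho$ of $\gamma$, where $l$ is the first position of the run.
- A triple $(\gamma_1,\gamma_2,\gamma_3)$ has the single move $(\gamma_k,\,k-w-2)$. This is the only case that depends on $k$.
- A run occupying positions $l,\dots,h$ has the single move $(\bot,\,M-1-h+l)$.
- The label $\bot$ has the moves $(\top,-1)$ and $(\mathrm{acc},M-1)$. The label $\top$ has the single move $(\bot,0)$.

Every move changes the label and has $|\delta|<M$. Consider sets $P$ of pairs $(q,c)$ with $0\le c<M$. Call $P$ closed if for all $(q,c)\in P$ and $k=1,2,3$, some $(q',\delta)\in E_k(q)$ has $(q',c+\delta)\in P$.

Let $P$ be closed and nonempty. We show by induction on $c$ that $(\gamma,c)\in P$ implies $u_c=\gamma$. Suppose that $(\gamma,c)$ moves within $P$ to a run $l,\dots,h$. Then both $c-l$ and $c+M-1-h$ lie in $[0,M)$, so $l\le c\le h$ and $u_c=\gamma$. If it moves to a triple, then $(\gamma_k,c+k-w-2)\in P$ for all three $k$. Hence $c>w$, and $u_c=\gamma$ by induction.

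Following moves within $P$ eventually leads to the label $\bot$, because each passage through a triple decreases $c$. Take $(\bot,c)\in P$ with $c$ minimal. Its move to $\top$ would give $(\bot,c-1)\in P$. Therefore $(\mathrm{acc},c+M-1)\in P$. This forces $c=0$ and shows that the machine accepts.

Conversely, suppose that the machine accepts. Let $P^*$ consist of the following pairs:

- all pairs $(u_c,c)$;
- the pairs $((u_{c-w-1},u_{c-w},u_{c-w+1}),c)$ with $c>w$;
- the pairs $(\rho,c)$ with $c\le h-l$, for each run $\rho$ occupying $l,\dots,h$;
- all pairs labelled $\bot$ or $\top$.

This set is closed.

*Removing the labels.* Number the labels $0,\dots,\ell$, with $\bot=0$ and $\top=\ell$. Put $z_q=2M(3^q-1)$ and $W=z_\ell+M-1$. Encode $(q,c)$ by $z_q+c$, and let

$$\Delta_0=\{-z_\ell\}\cup\{z_\ell-z_q:q<\ell\},$$

$$\Delta_k=\{z_{q'}-z_q+\delta:\ 0\le q\le \ell,\ (q',\delta)\in E_k(q)\}\qquad k=1,2,3.$$

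If the machine accepts, the codes of $P^*$ form a closed set. The condition for $\Delta_0$ holds because $P^*$ contains all pairs labelled $\bot$ or $\top$.

Now let $S$ be closed and $v\in S$. The least positive element of $\Delta_0$ is $\beta=4M3^{\ell-1}$, and $2\beta>W$. If $v\ge\beta$, only the shift $-z_\ell$ is available in $\Delta_0$, so $v$ is a code with label $\ell$. If $v<\beta$, then $v+z_\ell-z_q\in S$ for some $q<\ell$. This element is at least $\beta$, so it has label $\ell$, and $v$ is a code with label $q$. Thus $S$ consists of codes.

Finally, suppose that a shift $z_{q'}-z_q+\delta$ takes the code of $(j,c)$ to the code of $(j',c')$. Then $z_j+z_{q'}-z_q-z_{j'}=c'-c-\delta$. The left side is a multiple of $2M$, and the right side has absolute value less than $2M$. Both vanish, so $3^j+3^{q'}=3^q+3^{j'}$. Since $q'\ne q$, we obtain $j=q$, $j'=q'$ and $c'=c+\delta$. Hence $S$ encodes a closed set of pairs, and if $S$ is nonempty the machine accepts. ■

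## 4. Delay Systems and Folding

Our intermediate model has a single resource. An *interval* $[a,b)$ is the nonempty set of periods $a,\dots,b-1$. A *chain* is a possibly empty increasing sequence of intervals, with at least one period between consecutive ones. A *delay system* consists of a list of chains, an integer *slack* $W\ge1$ and a *capacity* $\kappa>0$.

A solution gives each interval $I$ a random delay $d_I\in\{0,\dots,W\}$. The delays must be nondecreasing along each chain in the order $\preceq$, and must satisfy

$$\sum_I\Pr(t\in I+d_I)\le\kappa\qquad\forall t.\tag{5}$$

The *extent* of the system is $W$ plus the length of the smallest interval that contains all its intervals. Two systems are *equivalent* if both are solvable or neither is.

The next proof prevents waiting by means of the mean busy time identity for a fully loaded machine; see Queyranne (1993) and Goemans et al. (2002).

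**Proposition 4.1.** *A shift system with $W\ge2$ and sets of bounded cardinality can be transformed in polynomial time into an equivalent delay system with capacity $1$, slack $W$, extent $O(W)$, and $O(\log W)$ chains and intervals.*

*Proof.* The intervals are grouped in *episodes*, whose origins are $5W$ periods apart. We describe each episode relative to its origin. Its delayed intervals stay within the periods $-2W,\dots,2W$, so different episodes never load the same period.

There are four *test episodes*. Test $k$ contains the interval $[0,1)$ and the maximal intervals of the set $\{-W,\dots,W\}\setminus(-\Delta_k)$. Suppose that all of these have the same delay distribution $\mu$. The load in a period $v\in\{0,\dots,W\}$ is then

$$\mu(v)+1-\sum_{b\in\Delta_k}\mu(v+b),$$

and in other periods it is at most one. So the tests satisfy (5) exactly when $\mu$ satisfies (4). It remains to force a common distribution without restricting it.

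For each test interval, create an *opening episode* before all the tests and a *closing episode* after them. The test interval gets its own chain. This chain consists of the interval $[0,1)$ of its opening episode, the test interval itself, and the interval $[0,1)$ of its closing episode.

Choose $O(\log W)$ positive integers $\pi_j$ with sum $W$ whose subset sums are $0,\dots,W$. Powers of two and a remainder will do. For each $j$, add a *piece* chain with the interval $[1-\pi_j,1)$ in every opening and closing episode. Also add an *anchor* chain with the interval $[-2W,0)$ in every opening and closing episode.

Consider a solution and one such episode. Whatever its delay, the anchor covers $[-W,0)$. Hence no piece starts before period $0$, and the pieces and the unit interval all lie in $[0,W+1)$. Their total length is $W+1$, so together they have load exactly one in each of these periods. Multiplying the load by $t$ and summing gives

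$$\mathbb E d+\sum_j\pi_j\,\mathbb E d_j=\text{constant},\tag{6}$$

where $d$ is the delay of the unit interval and $d_j$ is that of piece $j$. The constant is the same in all opening and closing episodes.

Compare (6) in the two episodes of one test interval. No term can decrease, so all terms are unchanged. By (F1), the three intervals of its chain have the same delay distribution. Likewise, each piece has the same distribution in these two episodes, and hence in every episode between them. This range always includes the last opening episode. So each piece has one distribution throughout.

In each period of $[0,W+1)$, the load of the unit interval is one minus the load of the pieces. Therefore all unit intervals, and all test intervals, have a common distribution $\mu$. It solves the shift system.

Conversely, let $\mu$ satisfy (4). For each $v\in\{0,\dots,W\}$, fix a tiling of $[0,W+1)$ by the pieces and the unit interval in which the unit interval is at $v$. Each piece then has a delay in $\{0,\dots,W\}$. In every opening and closing episode, use the delay distributions obtained by drawing $v$ from $\mu$. Give the anchor delay zero, and give the test intervals the distribution $\mu$. This is a solution. ■

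The next proposition halves the number of chains.

**Proposition 4.2 (Folding).** *Let $n\ge1$. A delay system with $2n$ chains and capacity $n$ can be transformed in polynomial time into an equivalent one with $n$ chains and capacity $n/2$. The transformation adds $O(n^2)$ intervals and multiplies the extent by $O(n)$.*

*Proof.* Let $W$ be the slack, and index the chains modulo $2n$. We first add *checkpoints*. For $i=0,\dots,2n-1$ in turn, append one and the same interval of length $W+1$ to each of the chains $i,\dots,i+n-1$. Place it more than $W$ periods after all earlier intervals. This preserves solvability, since the new intervals can be given delay $W$. Note that the last period of a checkpoint is covered by each of its $n$ intervals, whatever their delays.

Call the resulting chains *old*. Translate them and choose $D$, of order $n$ times the original extent, so that all their intervals lie in $[1,D-W)$. In particular $D>W$.

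The new system has slack $D+W$. For $j=0,\dots,n-1$, new chain $j$ consists of the intervals in the first column of the following table, in that order.

| Intervals | Early delay | Late delay |
|---|---|---|
| $[0,D)$ | $0$ | $D$ |
| $I+2D$, for $I$ in old chain $n+j$ | $0$ | $D+d_I$ |
| $I+3D$, for $I$ in old chain $j$ | $d_I$ | $D+W$ |
| $[5D,6D)$ | $W$ | $D+W$ |

Suppose that $(d_I)$ solves the old system. Give each new interval its early delay or its late delay, with probability $1/2$ each. Both columns are nondecreasing, so the mixtures are nondecreasing too. The loads are as follows.

- In $[0,2D)$ only the first intervals appear, and the load is $n/2$.
- In $[2D,3D)$ only the early halves of the second row appear. Their delay is constant, so each chain contributes at most $1/2$.
- In $[3D,4D)$ each old interval $I$ appears at $I+d_I+3D$ with weight $1/2$. The load is half of the old load.
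- In $[4D,5D)$ only the late halves of the third row appear, and again each chain contributes at most $1/2$.
- From $5D$ on only the last intervals appear, and the load is at most $n/2$.

So the new system is solvable.

Conversely, consider any solution of the new system. Let $f_j$ and $l_j$ be the delays of the first and last intervals of chain $j$. Constraint (5) in the periods $D-1$ and $6D+W$ gives

$$\sum_j\Pr(f_j\le D-1)\le\frac n2\le\sum_j\Pr(l_j\le W).$$

On the other hand, every delay $d$ of chain $j$ satisfies

$$\Pr(l_j\le W)\le\Pr(d\le W)\le\Pr(d\le D-1)\le\Pr(f_j\le D-1).$$

All these inequalities are therefore equalities. Hence there is a number $w_j$ such that every delay of chain $j$ has mass $w_j$ on $\{0,\dots,W\}$. The remaining mass, which we denote by $w_{n+j}=1-w_j$, lies on $\{D,\dots,D+W\}$.

For an old interval $I$ and $v=0,\dots,W$, define

$$\lambda_I(v)=\begin{cases}\Pr(d_{I+3D}=v)&\text{if $I$ is in an old chain }j<n,\\ \Pr(d_{I+2D}=D+v)&\text{if $I$ is in an old chain }n+j.\end{cases}$$

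In both cases $\lambda_I(v)$ is the probability that the copy of $I$ occupies $I+v+3D$. Therefore

$$\sum_I\ \sum_{v:\ t\in I+v}\lambda_I(v)\le\frac n2\qquad\forall t.\tag{7}$$

The total mass of $\lambda_I$ is $w_i$ if $I$ belongs to old chain $i$. At the last period of checkpoint $i$, (7) gives $w_i+\dots+w_{i+n-1}\le n/2$. Checkpoint $i+n$ gives the same bound for the other $n$ weights, and all $2n$ weights sum to $n$. So equality holds for every $i$. Subtracting consecutive equalities yields $w_i=w_{i+n}$, and thus every weight is $1/2$.

The functions $2\lambda_I$ are therefore probability distributions. They are nondecreasing along each old chain, since their distribution functions are $2\Pr(d_{I+3D}\le v)$ and $2\Pr(d_{I+2D}\le D+v)-1$ in the two cases. By (7), they solve the old system. ■

**Corollary 4.3.** *The delay system of Proposition 4.1 can be transformed in polynomial time into an equivalent one with a single nonempty chain, capacity $1/2$ and extent at most $W^{1+o(1)}$.*

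*Proof.* Let $K=O(\log W)$ be a power of two that is at least the number of chains. Add $K-1$ chains, each consisting of one interval of length $O(W)$. Choose this interval so that, whatever its delay, it covers all periods that the original intervals can reach. Add empty chains up to a total of $2K$, and raise the capacity to $K$. The result is equivalent to the original system.

Now apply Proposition 4.2 with $n=K,K/2,\dots,1$. This adds $O(K^2)$ intervals and multiplies the extent by $K^{O(\log K)}=W^{o(1)}$. ■

## 5. Two Jobs on Two Machines

Consider a delay system with one nonempty chain, capacity $1/2$ and slack $W$. Translate it so that the smallest interval containing the chain is $[0,L)$, and put $D=L+W$.

Write $\langle i,p\rangle$ for an operation of length $p$ on machine $i$. The *core* is the sequence of operations obtained by reading the chain from left to right. Each interval becomes an operation of the same length on machine 1. Each gap between consecutive intervals becomes an operation of the same length on machine 2. The core has total length $L$. The two jobs are

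$$A:\ \langle2,D\rangle,\ \langle1,4D\rangle,\ \langle2,2D\rangle,\ \text{core},\ \langle2,D\rangle,$$

$$B:\ \langle2,5D\rangle,\ \langle1,4D\rangle.$$

Denote the first three operations of $A$ by $A_1,A_2,A_3$, and those of $B$ by $B_1,B_2$. The purpose of $B$ is to hold half of machine 1 while the core is processed.

**Proposition 5.1.** *For this shop, with multiplicity one,*

(A) *LP($11D$) is feasible if and only if the delay system is solvable;*

(B) *the minimum makespan is $11D+L$.*

*Proof.* With horizon $11D$, the delays of $A$ are at most $2D+W<3D$, and those of $B$ are at most $2D$.

To prove (A), first consider a solution of LP($11D$). Let $f$ and $g$ be the probabilities that $A_1$ and $B_2$, respectively, have delay less than $D$.

In period $D-1$ on machine 2, the load of $A_1$ is $f$ and the load of $B_1$ is at least $g$. Hence $f+g\le1$. In period $6D-1$ on machine 1, the load of $B_2$ is $g$. Operation $A_2$ covers this period exactly when its delay is at least $D$, so its load is at least $1-f$. Hence $g\le f$. Together these give $g\le1/2$.

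Operation $B_2$ covers $[7D,9D)$ whatever its delay, and it covers $[9D,10D)$ with probability $1-g\ge1/2$. The first operation of the core is on machine 1 and cannot start before $7D$. It therefore cannot start before $9D$. So every delay of the core lies in $\{2D,\dots,2D+W\}$.

Write $2D+d_I$ for the delay of the operation that represents $I$. This operation occupies $I+d_I+9D\subseteq[9D,10D)$, where at most half of machine 1 is free. Thus $(d_I)$ solves the delay system.

Conversely, let $(d_I)$ solve the delay system. Schedule each entry of the following table with weight $1/2$.

| Machine | Operations and the periods they occupy |
|---|---|
| 2 | $B_1:[0,5D)$, $\ A_3:[5D,7D)$ |
| 2 | $A_1:[0,D)$, $\ A_1:[D,2D)$, $\ B_1:[2D,7D)$, $\ A_3:[7D,9D)$ |
| 1 | $A_2:[D,5D)$, $\ B_2:[5D,9D)$ |
| 1 | $A_2:[3D,7D)$, $\ B_2:[7D,11D)$ |

The delay of $A_1$ is uniform on $\{0,D\}$, and the other four delays are uniform on $\{0,2D\}$. Give the operation representing $I$ the delay $2D+d_I$. Give each remaining operation of $A$ the delay of its predecessor. The delays are then nondecreasing along both routes and within their allowed ranges.

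The entries in each row of the table are disjoint, so (3) holds before period $9D$. From $9D$ on, machine 1 has load $1/2$ from $B_2$ and at most $1/2$ from the core. Machine 2 is then used only by $A$, and (F2) applies. This proves (A).

For (B), start $A_1$ at $0$, start $A_2$ and $B_1$ at $D$, start $A_3$ and $B_2$ at $6D$, and start the core at $10D$. The makespan is $11D+L$.

In a shorter schedule, every delay would be less than $3D$. This forces the order $A_1,B_1,A_3$ on machine 2. Hence $B_1$ ends no earlier than $6D$, and $A_3$ ends no earlier than $8D$. Since $B_2$ starts before $8D$, it precedes the core, which cannot start before $10D$. The makespan is then at least $11D+L$, a contradiction. ■

As a small example, a single unit interval with $W=1$ gives $D=2$. For this shop LP(22) is feasible, while the minimum makespan is 23.

**Theorem 5.2.** *The LP bound problem is EXPTIME-complete for shops with two machines and two jobs, even if the routes alternate between the machines and one job has only two operations. Moreover, for no constant $c<1/3$ can a deterministic multitape Turing machine solve these instances in time $T^c$ times a polynomial in the input length.*

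*Proof.* Membership is Proposition 2.1. Identify a binary string $y$ with the integer $\nu$ whose binary expansion is $1y$. By padding, there is an EXPTIME-complete language that is decidable in time $2^{O(|y|)}$. A one-tape machine decides it in time $\nu^{O(1)}$ from the unary input $\nu$. Propositions 3.1 and 4.1, Corollary 4.3 and Proposition 5.1(A) reduce this language to the LP bound problem in time polynomial in $|y|$.

For the second claim, we may assume $c>0$. Choose $c'$ with $3c<c'<1$. By the time hierarchy theorem (Hennie and Stearns (1966)), some language is decidable on a multitape machine in time $O(\nu^2)$ but not in time $O(\nu^{2c'})$. A one-tape machine decides it from unary input in time $O(\nu^4)$ and space $O(\nu^2)$.

The reduction then produces an instance of length $(\log\nu)^{O(1)}$ with $T\le\nu^{6+o(1)}$. An algorithm with the stated running time would decide the language in time $\nu^{6c+o(1)}=O(\nu^{2c'})$, a contradiction. ■

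## 6. High Multiplicity and Routes without Reentry

High multiplicity makes the makespan easy to approximate. It does not make the LP bound easy to compute exactly.

**Theorem 6.1.** *For every fixed $N\ge1$, the LP bound problem is EXPTIME-complete for shops with two job classes, four machines and multiplicity $N$.*

*Proof.* Take the shop of Section 5 and $T=11D$. Append $\langle3,T\rangle$ to the route of $A$ and $\langle4,T\rangle$ to the route of $B$, and give both classes multiplicity $N$. We show that LP($(N+1)T$) is feasible for the new shop exactly when LP($T$) is feasible for the old one.

Given an old solution, run a copy of it in each window $[kT,(k+1)T)$, for $k=0,\dots,N-1$. Start one unit of each appended operation at the end of each window. This solves the new program.

Conversely, consider a solution of the new program. Each appended operation has mass $N$, all of which starts by period $NT$. Any mass that starts in $(kT,(k+1)T]$ covers period $(k+1)T$, so there is at most one unit of it. Applying this for $k=1,\dots,N-1$ shows that at least one unit starts by period $T$.

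By (2), every old operation then has $X_{r,o}(T-p_{r,o})\ge1$. Replace $X_{r,o}$ by $\min(X_{r,o},1)$. This preserves (2) and increases no variable $x_{r,o,t}$, so it gives a solution of the old LP($T$). ■

In an integer schedule of the new shop, one of the machines 3 and 4 cannot begin before $11D+L$, by Proposition 5.1(B). So when the delay system is solvable, the minimum makespan exceeds $C^{LP}$ by at least $L$ at every multiplicity. The absolute gap, which shrank with the multiplicity in the experiments of Masin and Raviv (2014), therefore need not tend to zero.

We next consider shops in which no job revisits a machine.

**Theorem 6.2.** *With unrestricted numbers of jobs and machines, the LP bound problem is EXPTIME-complete at multiplicity one, even if every route is a subsequence of one common ordering of the machines.*

*Proof.* Take the delay system of Proposition 4.1. Translate it and choose $L$ so that all its intervals lie in $[1,L-1)$. Give each episode its own machine.

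Turn each chain into a job of length $L$. Its intervals become operations on the machines of their episodes. Each maximal part of $[0,L)$ that it does not cover becomes an operation on a new machine used by nothing else.

A chain has at most one interval in each episode, and it meets the episodes in chronological order. So the machines can be ordered as required. With horizon $L+W$, the delays range over $\{0,\dots,W\}$. The new machines impose no constraint, since an operation on one of them can copy the delay of an adjacent operation. Different episodes never load the same period, so (3) is equivalent to (5). Hardness now follows from Propositions 3.1 and 4.1 as in Theorem 5.2. ■

For two jobs, however, revisits are needed for EXPTIME-hardness unless NP equals EXPTIME.

**Proposition 6.3.** *Consider two jobs, at multiplicity one, neither of which visits a machine twice. If LP($T$) is feasible, it has a solution with all variables in $\{0,\tfrac12,1\}$. The LP bound problem for these shops is in NP.*

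*Proof.* Replace every value $X_{r,o}(t)$ strictly between $0$ and $1$ by $1/2$. This map is monotone, so it preserves nonnegativity, (1) and (2).

Constraint (3) has at most two terms. If their new sum exceeds one, then one new term equals one and the other is positive. The same was then true of the old terms, which is impossible.

The new solution is described by at most two starting times per operation. It suffices to check (2) and (3) at those times. ■

## 7. An Approximation Scheme

We return to arbitrary multiplicities and inventories. As in Hall et al. (1997) and Fleischer and Skutella (2007), we coarsen time and then repair the solution by stretching and averaging. The difficulty here is that operations of all lengths share the machines, and the repaired solution must satisfy (2) and (3) exactly.

Let $m$ be the number of operation types, let $1/\varepsilon$ be a positive integer, and put $g=\varepsilon^2T/(56m)$. Divide $[0,T)$ into *cells* of length $g$. A real number $t\in[0,T-p_{r,o}]$ is a *permitted* start of $(r,o)$ if $t$ or $t+p_{r,o}$ is a multiple of $g$.

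The program **LP$_\varepsilon(T)$** has a variable $x_{r,o,t}\ge0$ for each permitted start. Its constraints are (1) and

$$X_{r,o}(t)\le s_{r,o}+X_{r,o-1}(t-p_{r,o-1}+2g)\qquad\forall r,\ o>1,\ t\tag{8}$$

$$\sum_{(r,o)\in\sigma_i}\sum_t x_{r,o,t}\,\big|[t,t+p_{r,o})\cap Q\big|\le g\qquad\forall i\text{ and cells }Q.\tag{9}$$

In this section intervals are real, and $|\cdot|$ denotes length. It suffices to impose (8) at the permitted starts of $(r,o)$. The program thus has $O(m^2/\varepsilon^2)$ variables and constraints.

**Proposition 7.1.**

(A) *If LP($T$) is feasible, then LP$_\varepsilon(T)$ is feasible.*

(B) *If LP$_\varepsilon(T)$ is feasible, then LP($\lfloor(1+2\varepsilon)T\rfloor$) is feasible.*

*Proof.* For (A), note that $0$ and $T-p_{r,o}$ are permitted starts of every operation that has positive mass. Split the mass at each starting time between the nearest permitted starts on its two sides, keeping its mean. The overlap of an operation with a cell is linear in $t$ between consecutive permitted starts. The work in each cell is therefore unchanged, and (9) follows from (3). No mass moves by more than $g$, so (8) follows from (2).

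For (B), put $a=4mg$ and $H=\varepsilon T=14a/\varepsilon$. Call an operation of length $p$ *long* if $\varepsilon p\ge6a$, and *short* otherwise. For $\omega\in[0,1]$, let

$$\eta_{r,o}(\omega)=\begin{cases}H\omega&\text{if $(r,o)$ is long,}\\ a+4go+(H-3a)\omega&\text{if $(r,o)$ is short.}\end{cases}$$

Since $4go\le a$, a short operation has $a\le\eta\le H-a$ and $|\eta-H\omega|\le2a$. Move the mass that starts at $t$ to

$$(1+\varepsilon)t+\varepsilon p_{r,o}/2+\eta_{r,o}(\omega),$$

and average over a uniformly distributed $\omega$. All operations then lie in $[0,(1+2\varepsilon)T]$. We verify (2) and (3) at all real times.

*Precedence.* Fix $\omega$, and let primes refer to the predecessor of an operation. By (8), it is enough to show that a predecessor with old start $t'\le t-p'+2g$ now ends by the new start that corresponds to $t$. Since $1+\varepsilon\le2$, this follows from

$$\varepsilon(p+p')/2+\eta-\eta'\ge4g.$$

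If both operations are short, then $\eta-\eta'=4g$. Otherwise the first term is at least $3a$ and $\eta-\eta'\ge-2a$, so the left side is at least $a\ge4g$. Hence (2) holds for every $\omega$, and also for the average.

*Capacity.* Fix a machine and a time $u$, and put $\Omega=[u-H,u]$. Stretch the cells by the factor $1+\varepsilon$. Each then has length less than $a$.

Consider one unit of an operation of length $p$ with old start $t$. Let $J$ be the stretched interval $(1+\varepsilon)[t,t+p)$. Let $I$ be its middle part of length $p$, which leaves a margin of length $\varepsilon p/2$ on each side. The new load of this unit at time $u$ is $\Pr(u-\eta\in I)$.

Let $\theta_J$ be the function whose value on each stretched cell is the fraction of that cell covered by $J$. By (9), these functions, weighted by the variables $x$ of the machine, sum to at most one everywhere. It therefore suffices to prove

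$$\Pr(u-\eta\in I)\le\frac1H\int_\Omega\theta_J.\tag{10}$$

For a long operation, the left side is $|I\cap\Omega|/H$. The margins are longer than a stretched cell, so $\theta_J=1$ on $I$ and (10) holds.

For a short operation, put $\Omega'=[u-H+a,\,u-a]$. The left side of (10) is at most $|I\cap\Omega'|/(H-3a)$. We have $|J|\le2p<12a/\varepsilon\le|\Omega'|$. So if $\Omega'$ meets $I$, it contains one of the two margins. In all cases, then,

$$|J\cap\Omega'|\ge(1+\varepsilon/2)\,|I\cap\Omega'|.$$

Also $(1+\varepsilon/2)(H-3a)\ge H$, because $\varepsilon H=14a$. The left side of (10) is therefore at most $|J\cap\Omega'|/H$. Every stretched cell that meets $\Omega'$ lies in $\Omega$, so $|J\cap\Omega'|\le\int_\Omega\theta_J$. This proves (10).

Finally, round all starting times down to integers. Their distributions have no atoms, so for integer $t$ this replaces $X_{r,o}(t)$ by $X_{r,o}(t+1)$. Constraints (2) and (3) are preserved, and all operations end by $\lfloor(1+2\varepsilon)T\rfloor$. ■

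**Theorem 7.2.** *For every shop and rational $\varepsilon\in(0,1]$, an integer $\underline C$ with*

$$\underline C\le C^{LP}\le(1+\varepsilon)\,\underline C$$

*can be computed in time polynomial in the input length and $1/\varepsilon$. For no constant $c<1/3$ can a deterministic multitape Turing machine do so in time $(1/\varepsilon)^c$ times a polynomial in the input length, even for two jobs on two machines.*

*Proof.* Put $\varepsilon'=1/\lceil2/\varepsilon\rceil$. Maintain integers $T_0<T_1$ such that LP($T_0$) is infeasible and LP$_{\varepsilon'}(T_1)$ is feasible. Begin with $T_0=0$ and $T_1=\sum n_{r,o}p_{r,o}$.

Test LP$_{\varepsilon'}$ at an integer midpoint. If it is feasible, the midpoint replaces $T_1$. Otherwise it replaces $T_0$, which is justified by Proposition 7.1(A). After polynomially many tests $T_1=T_0+1$, so $T_1\le C^{LP}$. Proposition 7.1(B) gives $C^{LP}\le(1+\varepsilon)T_1$. Return $\underline C=T_1$.

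For the second claim, take $\varepsilon=1/(2T)$. Then $\underline C\le T$ if and only if $C^{LP}\le T$, and Theorem 5.2 applies. ■

## 8. Conclusions

The time-indexed bound cannot be computed in polynomial time, even in a class of jobshops whose optimal schedules can. In particular, neither column generation nor an efficiently constructed compact linear program can deliver this exact bound in polynomial time on all instances. Polynomial-size certificates for it, checkable in polynomial time, would imply that NP equals EXPTIME. These are worst-case statements, and they depend on the binary encoding of the processing times.

Once a relative error is accepted, the dependence on the number of digits becomes polynomial. The programs of Section 7 give valid lower bounds, and their numbers of variables and constraints are bounded independently of the processing times and multiplicities. We have not optimized their constants or tested them numerically.

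We leave two cases open. For two jobs without revisits, the LP bound problem is in NP, but we do not know whether it is NP-hard. We also do not know its complexity for the two-machine flow shop, with or without high multiplicity.
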